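\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{latexsym,amssymb,amsmath}
\newcommand{\R}{{\cal R}}
\newcommand{\V}{{\cal V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\stat}[1]{\par\medskip\noindent{\bf #1} - }
\newcommand{\pf}{\par\noindent{\bf Proof} - }
\newcommand{\fin}{\hfill$\Box$\par}

\title{\LARGE \bf Tests Without Unknowns for the Control MARE of MIMO Systems
Over Multiple Independent Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note strengthens the LMI theorem of Garone, Sinopoli, Goldsmith and Casavola
\cite{Proofs}, which underlies the infinite horizon analysis in \cite{GaroneTAC}. The setting
is theirs: each of the $m$ scalar inputs of a linear plant travels over its own Bernoulli
erasure channel, and the channels are independent. Their theorem tests the convergence of the
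control modified algebraic Riccati equation (MARE) by searching for two unknown matrices. We
remove the search. Consider a stabilizable plant with $n\ge1$ eigenvalues of modulus larger than
one, positive definite weights, arrival probabilities $\bar\nu_i\in(0,1)$ and arrival odds
$\gamma_i=\bar\nu_i/(1-\bar\nu_i)$. Four theorems are proved.
\begin{itemize}
\item For every $m$, an explicit symmetric matrix of order $(2n+2)^m$, containing no unknowns,
has signature $2^m$ when the MARE converges and signature $0$ otherwise.
\item For every $m$, the Pareto frontier of the admissible odds is exactly the closure of the
image of the positive orthant under an explicit rational map.
\item For $m=2$, convergence is equivalent to two scalar inequalities and the positive
definiteness of an explicit matrix of order at most $n$, all affine in the odds. The admissible
odds therefore form a convex set.
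\item For each $m\ge3$ there is a plant for which this set is not convex. There is also a plant
for which no definiteness test exists, of any size, with entries rational in the probabilities.
\end{itemize}

The case $m=1$ was solved by Elia \cite{Elia}, and the least total capacity, when capacity can be
allocated among the channels, was found in \cite{Xiao}, \cite{Su}. For prescribed channels, the
best exact test known to us is that of Qi, Chen, Su and Fu \cite{Qi}, extended in
\cite[Theorem 1]{Su} and \cite[Theorem 2]{Li}; see \cite{Vargas} for additive noise channels. It
still searches over one scaling per channel. That test is our starting point, Proposition P1, and
is not claimed as new. It remains the cheaper numerical method for large $m$, since the order of
our general matrix is exponential in $m$. Borrowed techniques are credited where they are used.

\medskip
We keep the notation of \cite{Proofs}. Let $\Im=\{1,\dots,m\}$ and $\bar N=\diag(\bar\nu_i)$. For
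$I\subseteq\Im$, let $N_I$ be the diagonal indicator matrix of $I$ and
$\eta_I^2=\prod_{i\in I}\bar\nu_i\prod_{i\notin I}(1-\bar\nu_i)$. With weights $U,W>0$, the MARE is
\[
S_{k+1}=A^TS_kA+W-A^TS_kB\bar N\Big[\sum_{I\subseteq\Im}\eta_I^2N_I(U+B^TS_kB)N_I\Big]^{-1}
\bar NB^TS_kA .
\]
Its right-hand side is the minimum over $K$ of $\phi(K,S_k)$, where
\[
\phi(K,S)=\sum_{I\subseteq\Im}\eta_I^2\big[(A^T+KN_IB^T)S(A^T+KN_IB^T)^T+W+KN_IUN_IK^T\big].
\]
The LMI theorem of \cite{Proofs} characterizes the condition
\begin{equation}\label{C}
\exists\,(K,S):\qquad S>0,\qquad S>\phi(K,S).
\end{equation}
Under (\ref{C}) the MARE converges from every $S_0\ge0$ \cite[Lemma L4]{Proofs}. Conversely, a
limit $S=\phi(K,S)\ge W$ satisfies $2S>\phi(K,2S)$. We denote by $\R\subseteq(0,\infty)^m$ the set
of odds vectors $\gamma$ for which (\ref{C}) holds. Inequalities between symmetric matrices refer
to definiteness, and those between vectors are componentwise.

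Condition (\ref{C}) forces $(A,B)$ to be stabilizable, as (\ref{split}) below shows, so we assume
this throughout. Choose coordinates in which $A=\diag(A_u,A_c,A_s)$, where the eigenvalues of the
blocks have modulus $>1$, $=1$ and $<1$ respectively. The last two blocks may be absent. Let
$B_u,B_c,B_s$ be the corresponding row blocks of $B$, let $b_i$ be the $i$-th column of $B_u$, and
let $n\ge1$ be the order of $A_u$. Put $\mu=(\det A_u)^2$ and, for $d\in\mathbb R^m$,
\[
D=\diag(d_i),\qquad G_i=\sum_{k\ge1}A_u^{-k}b_ib_i^T(A_u^T)^{-k},\qquad G(d)=\sum_id_iG_i .
\]
Thus $G(d)$ is the unique solution of
\begin{equation}\label{stein}
A_uG(d)A_u^T=G(d)+B_uDB_u^T .
\end{equation}
The range of $\sum_{j\in J}G_j$ is the smallest $A_u$-invariant subspace containing the $b_j$ with
$j\in J$. Since $(A_u,B_u)$ is controllable, $G(d)>0$ for $d>0$. Whenever $G(d)$ is invertible, define
\[
\theta_i(d)=d_i\,b_i^TG(d)^{-1}b_i,\qquad i\in\Im .
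\]

\stat{Proposition (P1)} $\gamma\in\R$ if and only if $\theta(d)<\gamma$ for some $d>0$.

\pf This is the scaling test of \cite{Qi}. We give a state-space proof that covers every
stabilizable pair. Let $B_i$ be the $i$-th column of $B$ and $L=\bar NK^T$. The arrival variables
are independent with variances $\bar\nu_i^2/\gamma_i$, so
\begin{equation}\label{split}
\phi(K,S)=(A+BL)^TS(A+BL)+L^T\diag(B_i^TSB_i/\gamma_i)L+\phi(K,0).
\end{equation}
The term $\phi(K,0)>0$ can be dropped from (\ref{C}), because $S$ may be multiplied by a large
constant. As the inequality is strict, (\ref{C}) holds exactly when there are $L$, $S>0$ and $d>0$ with
\[
S>(A+BL)^TS(A+BL)+L^TD^{-1}L,\qquad d_iB_i^TSB_i<\gamma_i\quad(i\in\Im).
\]
Completing the square shows that the minimum over $L$ of the first right-hand side is
$A^T(S^{-1}+BDB^T)^{-1}A$. With $Y=S^{-1}$, Schur complements turn the conditions into
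\begin{equation}\label{Y}
Y>0,\qquad Y+BDB^T-AYA^T>0,\qquad d_iB_i^TY^{-1}B_i<\gamma_i\quad(i\in\Im).
\end{equation}

Assume (\ref{Y}) and let $Y_u$ be the leading $n\times n$ block of $Y$. By (\ref{stein}), the matrix
$E=G(d)-Y_u$ satisfies $A_uEA_u^T-E>0$. Since $A_u^{-1}$ is stable, $E>0$. Hence
$B_i^TY^{-1}B_i\ge b_i^TY_u^{-1}b_i\ge b_i^TG(d)^{-1}b_i$, and $\theta(d)<\gamma$.

Conversely, assume $\theta(d)<\gamma$. For $\varepsilon,\sigma>0$ and $0<\rho<1$, let $Y$ be the
symmetric matrix with $Y_{us}=0$, $Y_{cs}=0$ and
\begin{align*}
Y_u&=G(d)-\varepsilon\sum_{k\ge1}A_u^{-k}(A_u^T)^{-k},&
Y_{uc}&=\sum_{k\ge1}A_u^{-k}B_uDB_c^T(A_c^T)^{-k},\\
Y_c&=\sum_{k\ge1}\rho^{k-1}A_c^{-k}B_cDB_c^T(A_c^T)^{-k},&
Y_s&=\sigma\sum_{k\ge0}A_s^k(A_s^T)^k .
\end{align*}
The series converge because $A_c^{-k}$ grows at most polynomially. Fix $\varepsilon$ so small that
$Y_u>0$ and $d_ib_i^TY_u^{-1}b_i<\gamma_i$ for all $i$.

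The least eigenvalue of $Y_c$ tends to infinity as $\rho\uparrow1$. Otherwise, monotonicity in
$\rho$ and compactness would give $z\ne0$ with $\sum_k\|B_c^T(A_c^T)^{-k}z\|^2<\infty$. The complex
vectors with this property form a subspace invariant under $(A_c^T)^{-1}$. An eigenvector $z$ in
that subspace has a unimodular eigenvalue, so $B_c^Tz=0$, contradicting stabilizability.

In $Y+BDB^T-AYA^T$, the principal submatrix indexed by $(u,c)$ is $\diag(\varepsilon I,(1-\rho)Y_c)$.
The last diagonal block is $\sigma I+B_sDB_s^T$, and no other block depends on $\sigma$. Taking
$\rho$ close to one and then $\sigma$ large gives the first two inequalities of (\ref{Y}). It also
makes $Y^{-1}$ arbitrarily close to $\diag(Y_u^{-1},0,0)$, which gives the third. \fin

\stat{Proposition (P2)} The map $\theta$ has the following properties.\\
a) $\theta(sd)=\theta(d)$ for $s>0$. If $0<d\le d'$ and $d_i=d_i'$, then $\theta_i(d')\le\theta_i(d)$.\\
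b) For every real $d$ with $G(d)$ invertible, $\det(I+DB_u^TG(d)^{-1}B_u)=\mu$.\\
c) For $d>0$, the matrix $H=I+D^{1/2}B_u^TG(d)^{-1}B_uD^{1/2}$ satisfies $\det H=\mu$ and
$I\le H\le\mu I$. Moreover,
\[
1+\sum_i\theta_i(d)\ \le\ \mu\ \le\ \prod_i\big(1+\theta_i(d)\big).
\]

\pf Part a) holds because $G(d)$ is linear and nondecreasing in $d$. For b), take determinants in
(\ref{stein}) and use $\det(I+XY)=\det(I+YX)$. For c), it follows that $H$ has eigenvalues
$1+\lambda_k$ with $\lambda_k\ge0$ and product $\mu$. Its diagonal entries are $1+\theta_i(d)$. The
two displayed bounds are then $1+\sum\lambda_k\le\prod(1+\lambda_k)$ and Hadamard's inequality. \fin

\medskip
For nonempty $J\subseteq\Im$ let $\V_J=\bigcap_{j\notin J}\ker G_j$, with $\V_\Im=\mathbb R^n$. This
subspace is $A_u^T$-invariant and orthogonal to every $b_j$ with $j\notin J$. Let $\mu_J$ be the
squared determinant of $A_u^T$ on $\V_J$, with $\mu_J=1$ if $\V_J=\{0\}$. In other words, $\mu_J$ is
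the product of $|\lambda|^2$ over the eigenvalues of $A_u$ that the channels outside $J$ cannot
control. For $d>0$ put
\[
\theta_i^J(d)=d_i\max_{z\in\V_J}\big(2b_i^Tz-z^TG(d)z\big).
\]

\stat{Proposition (P3)} We have $\theta^J(d)\le\theta(d)$, and $\theta^J_j=0$ for $j\notin J$. The map
$\theta^J$ depends only on the $d_j$ with $j\in J$. Part a) of P2 and the displayed bounds of part c)
hold with $\theta^J,\mu_J$ in place of $\theta,\mu$.

\pf Maximizing over all of $\mathbb R^n$ gives $\theta_i(d)$, so the first three claims follow from
the definition of $\V_J$. The last is trivial if $\V_J=\{0\}$. Otherwise, let the columns of $E$ be a
basis of $\V_J$, so that $E^TA_u=A_JE^T$ with $(\det A_J)^2=\mu_J$. The pair $(A_J,E^TB_u)$ is
controllable and its Gramians are $E^TG_iE$. Its map $\theta$ is therefore $\theta^J$, and P2 applies
to it. \fin

\stat{Lemma (L1)} A vector $\gamma>0$ lies outside $\R$ if and only if there are a nonempty
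$J\subseteq\Im$ and $d>0$ such that $\gamma_i\le\theta_i^J(d)$ for all $i\in J$.

\pf Suppose that such $J,d$ exist and that $\theta(d')<\gamma$ for some $d'>0$. Scale $d$ so that
$d_j\ge d_j'$ on $J$, with equality at some $i\in J$. Then P3 gives the contradiction
$\gamma_i\le\theta^J_i(d)\le\theta^J_i(d')\le\theta_i(d')<\gamma_i$. By P1, $\gamma\notin\R$.

For the converse we use a perturbation argument familiar from nonlinear Perron--Frobenius theory
\cite{LN}. Let $\gamma\notin\R$. For $\xi>0$ with $\sum\xi_i=1$, write $1/\xi$ for the vector of
reciprocals and set $\Phi_i(\xi)=b_i^TG(1/\xi)^{-1}b_i/\gamma_i$. Since $G(1/\xi)\ge G({\bf 1})>0$,
we have $\sum_i\Phi_i\le c$ for a constant $c$. For $\varepsilon>0$, the continuous map
\[
\xi\longmapsto\frac{\Phi(\xi)+\varepsilon{\bf 1}}{\sum_i\Phi_i(\xi)+m\varepsilon}
\]
sends the compact convex set $\{\sum\xi_i=1,\ \xi_i\ge\varepsilon/(c+m\varepsilon)\}$ into itself.
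Brouwer's theorem gives $\xi^\varepsilon$ with
$\Phi(\xi^\varepsilon)+\varepsilon{\bf 1}=\lambda_\varepsilon\xi^\varepsilon$. If
$\lambda_\varepsilon\le1$, then $\theta(1/\xi^\varepsilon)<\gamma$, which P1 excludes. Hence
$\xi^\varepsilon<\Phi(\xi^\varepsilon)+\varepsilon{\bf 1}$.

The vectors $z_i^\varepsilon=G(1/\xi^\varepsilon)^{-1}b_i$ are bounded. Choose a sequence
$\varepsilon\to0$ along which $\xi^\varepsilon\to\xi$ and $z_i^\varepsilon\to z_i$, and let $J$ be the
support of $\xi$. The bound
\[
\sum_j(z_i^\varepsilon)^TG_jz_i^\varepsilon/\xi_j^\varepsilon=\gamma_i\Phi_i(\xi^\varepsilon)\le\gamma_ic
\]
shows that $z_i\in\V_J$. We also have
\[
\gamma_i\Phi_i(\xi^\varepsilon)\le2b_i^Tz_i^\varepsilon-
\sum_{j\in J}(z_i^\varepsilon)^TG_jz_i^\varepsilon/\xi_j^\varepsilon .
\]
Put $d_j=1/\xi_j$ on $J$ and $d_j=1$ elsewhere. In the limit, for $i\in J$,
$\gamma_i\xi_i\le2b_i^Tz_i-z_i^TG(d)z_i\le\xi_i\theta_i^J(d)$. \fin

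\medskip
Call the plant {\em decomposable} if, for some nonempty $J\subsetneq\Im$, the ranges of
$\sum_{j\in J}G_j$ and $\sum_{j\notin J}G_j$ meet only in $0$. The next lemma bounds the rate at which
the requirements on two groups of channels can be traded against each other.

\stat{Lemma (L2)} Let $d>0$ and $\emptyset\ne J\subsetneq\Im$. Multiply the $d_i$ with $i\in J$ by
$\exp(s)$, and denote derivatives at $s=0$ by a dot. Then $\dot\theta_i\ge0$ for $i\in J$ and
$\dot\theta_i\le0$ for $i\notin J$. The totals $\delta^+=\sum_{i\in J}\dot\theta_i$ and
$\delta^-=-\sum_{i\notin J}\dot\theta_i$ satisfy
\[
\delta^-\le\mu^2\delta^+ .
\]
If the plant is not decomposable, then $\delta^+>0$.

\pf Neither $\theta$ nor $H$ depends on the state coordinates, so we may assume $G(d)=I$. List the
channels of $J$ first, and partition $B_uD^{1/2}=[C_1\ C_2]$, $H$ and $\Omega=H^{-1}$ accordingly. Put
\[
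X_1=\sum_{j\in J}d_jG_j,\qquad X_2=I-X_1,\qquad P_l=C_1^TX_lC_2\quad(l=1,2).
\]
Along the path, $G=\exp(s)X_1+X_2$ and $C_1$ is multiplied by $\exp(s/2)$. Therefore
\[
\dot H_{11}=C_1^TX_2C_1,\quad \dot H_{22}=-C_2^TX_1C_2,\quad
\dot H_{12}=\tfrac12(P_2-P_1),\quad H_{12}=P_1+P_2 .
\]
This gives the signs, together with $\delta^+=\tr C_1^TX_2C_1$ and $\delta^-=\tr C_2^TX_1C_2$.

Since $\det H$ is constant, $\tr(\Omega\dot H)=0$. Substitute
$\Omega_{21}=-\Omega_{22}H_{12}^TH_{11}^{-1}$. The two mixed terms in $P_1,P_2$ cancel, and we obtain
\[
\tr\big(\Omega_{22}[C_2^TX_1C_2-P_1^TH_{11}^{-1}P_1]\big)
=\tr(\Omega_{11}\dot H_{11})-\tr(\Omega_{22}P_2^TH_{11}^{-1}P_2)\le\delta^+ ,
\]
where we used $0<\Omega\le I$. The nonzero eigenvalues of $C_1H_{11}^{-1}C_1^T$ are those of
$I-H_{11}^{-1}$, so they are at most $1-1/\mu$. As $X_1^2\le X_1$, it follows that
$P_1^TH_{11}^{-1}P_1\le(1-1/\mu)C_2^TX_1C_2$. Since also $\Omega_{22}\ge I/\mu$, the left-hand side
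above is at least $\delta^-/\mu^2$.

Finally, suppose $\delta^+=0$ and let $\V$ be the range of $X_2$. It is $A_u$-invariant, contains the
columns of $C_2$, and is orthogonal to those of $C_1$. By (\ref{stein}),
$A_uA_u^T=I+C_1C_1^T+C_2C_2^T$ preserves $\V$, and hence so does $A_u^T=A_u^{-1}(A_uA_u^T)$. Thus
$\V^\perp$ is $A_u$-invariant and contains the columns of $C_1$. It therefore contains the range of
$X_1$, and the plant is decomposable. \fin

\medskip
To eliminate $d$ we replace the inequalities of P1 by equations. Each polynomial
\[
p_i(d)=\det\big(G(d)-d_ib_ib_i^T/\gamma_i\big)
\]
is homogeneous of degree $n$ or identically zero. Consider the system
\begin{equation}\label{sys}
d_i^{\,n+1}=p_i(d),\qquad i\in\Im .
\end{equation}

\stat{Lemma (L3)} System (\ref{sys}) has exactly one solution $d>0$ if $\gamma\in\R$, and none if
$\gamma\notin\R$.

\pf The argument is of the type used for M-functions \cite{Rheinboldt}. For $d>0$ we have
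$p_i(d)=(1-\theta_i(d)/\gamma_i)\det G(d)$. Hence (\ref{sys}) reads $\Psi(d)={\bf 1}$, where
\[
\Psi_i(d)=\frac{\theta_i(d)}{\gamma_i}+\frac{d_i^{\,n+1}}{\det G(d)} .
\]
A positive solution satisfies $\theta(d)<\gamma$, so it can exist only if $\gamma\in\R$.

The function $\Psi_i$ is continuous, and it is nonincreasing in $d_j$ for $j\ne i$. Moreover,
$\Psi_i(sd)$ increases strictly from $\theta_i(d)/\gamma_i$ to $\infty$ as $s$ runs over $(0,\infty)$.
The first monotonicity gives, for $d,d'>0$,
\begin{equation}\label{comp}
s=\max_jd_j/d_j'=d_i/d_i'\quad\Longrightarrow\quad\Psi_i(d)\ge\Psi_i(sd').
\end{equation}
If $d$ and $d'$ are positive solutions, (\ref{comp}) forces $s\le1$. Thus $d\le d'$, and $d=d'$ by
symmetry.

Now let $\gamma\in\R$ and choose $d'>0$ with $\theta(d')<\gamma$. There are $0<s_0<s_1$ with
$\Psi(s_0d')<{\bf 1}<\Psi(s_1d')$. The set $\{d\ge s_0d':\Psi(d)\le{\bf 1}\}$ is nonempty and closed,
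and (\ref{comp}) shows that it is bounded by $s_1d'$. Let $d$ maximize $\sum d_i$ on it. If
$\Psi_i(d)<1$ for some $i$, a small increase of $d_i$ would keep $d$ in the set. Therefore
$\Psi(d)={\bf 1}$. \fin

\medskip
The last lemma concerns $m=2$. Write $\mu_1,\mu_2$ for $\mu_{\{1\}},\mu_{\{2\}}$. The polynomial
$\det(G_1-\tau G_2)$ is nonzero at $\tau=-1$. Let $\tau_1,\dots,\tau_r$, with $0\le r\le n$, be its
distinct positive roots. Let the columns of $Z_j$ be a basis of $\ker(G_1-\tau_jG_2)$, normalized by
$Z_j^TG_2Z_j=I$. Set
\[
\alpha_j=\|Z_j^Tb_1\|^2/\tau_j,\qquad \beta_j=\|Z_j^Tb_2\|^2,\qquad
\alpha=\sum_j\alpha_j,\qquad\beta=\sum_j\beta_j .
\]
Define the symmetric $r\times r$ matrix $Q$ by
\[
w_{jk}=\frac{\beta_j\alpha_k-\alpha_j\beta_k}{\tau_k-\tau_j},\qquad
Q_{jk}=-w_{jk}\sqrt{\tau_j\tau_k}\quad(j\ne k),\qquad
Q_{jj}=\alpha_j\beta+\sum_{k\ne j}w_{jk}\tau_k .
\]

\stat{Lemma (L4)} Let $m=2$. For real $t\notin\{0,-\tau_1,\dots,-\tau_r\}$ put
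\[
\kappa_j(t)=\frac{\tau_j}{\tau_j+t},\quad f(t)=\sum_j\alpha_j\kappa_j(t),\quad
g(t)=\beta-\sum_j\beta_j\kappa_j(t),\quad v_j(t)=\frac{\kappa_j(t)}{\sqrt{\tau_j}} .
\]
a) $1+\theta_1(1,t)=\mu_1+f(t)$ and $1+\theta_2(1,t)=\mu_2+g(t)$.\\
b) The product $(\mu_1+f(t))(\mu_2+g(t))$ is at least $\mu$ for $t>0$ and at most $\mu$ for $t<0$.\\
c) $\alpha_j+\beta_j>0$ for every $j$. If $r\ge1$, then $\alpha>0$ and $\beta>0$.\\
d) $Qv(t)=\diag\big(\beta_jf(t)+\alpha_jg(t)\big)v(t)$.

\pf a) Since $G_1+G_2>0$, the matrices $G_1,G_2\ge0$ are simultaneously diagonalizable by
congruence. This yields
\[
G(1,t)^{-1}=Z_\infty Z_\infty^T+\frac{Z_0Z_0^T}{t}+\sum_{j=1}^r\frac{Z_jZ_j^T}{\tau_j+t},
\]
where the columns of $Z_\infty$ are a $G_1$-orthonormal basis of $\ker G_2=\V_{\{1\}}$, and those of
$Z_0$ are a $G_2$-orthonormal basis of $\ker G_1=\V_{\{2\}}$. We have $Z_0^Tb_1=0$ and
$Z_\infty^Tb_2=0$. For a singleton $J$ the two bounds in P3 coincide, so
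$\|Z_\infty^Tb_1\|^2=\theta_1^{\{1\}}=\mu_1-1$, and likewise $\|Z_0^Tb_2\|^2=\mu_2-1$. The formulas follow.

b) Part b) of P2 gives
\begin{equation}\label{psi}
(\mu_1+f(t))(\mu_2+g(t))-\mu=t\,\psi(t)^2,\qquad
\psi(t)=\sum_{j=1}^r\frac{b_1^TZ_jZ_j^Tb_2}{\tau_j+t}.
\end{equation}

c) Suppose $\alpha_j=\beta_j=0$, so that $B_u^TZ_j=0$. Multiplying (\ref{stein}) with $d=(1,-\tau_j)$
by $Z_j$ shows that $\ker(G_1-\tau_jG_2)$ is $A_u^T$-invariant. This contradicts controllability.
Next, $t\psi(t)^2$ tends to zero both as $t\to0$ and as $t\to\infty$. Thus (\ref{psi}) gives
$(\mu_1+\alpha)\mu_2=\mu=\mu_1(\mu_2+\beta)$, that is, $\alpha\mu_2=\beta\mu_1$. If $r\ge1$, then
$\alpha+\beta>0$, so both are positive.

d) For $j\ne k$ we have $\kappa_j\kappa_k=(\tau_k\kappa_j-\tau_j\kappa_k)/(\tau_k-\tau_j)$. Hence
\[
(\beta_jf+\alpha_jg)\kappa_j
=\alpha_j\beta\kappa_j+\sum_{k\ne j}(\beta_j\alpha_k-\alpha_j\beta_k)\kappa_j\kappa_k
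=Q_{jj}\kappa_j-\sum_{k\ne j}w_{jk}\tau_j\kappa_k .
\]
Division by $\sqrt{\tau_j}$ gives the $j$-th row of the claim. \fin

\medskip
We return to arbitrary $m$. Consider the span of the $(n+1)^m$ monomials $d^a=\prod_id_i^{a_i}$ with
$a\in\{0,\dots,n\}^m$. Let $M_i$ be the matrix of the following operation on it: multiply by $d_i$,
then replace factors $d_j^{\,n+1}$ by $p_j(d)$ until none is left. Each replacement lowers the degree
of the term concerned, so the process stops. The proof below shows that the order of the replacements
is irrelevant and that the $M_i$ commute. With $M^a=\prod_iM_i^{a_i}$, define
\[
{\cal H}_e=\big[\tr M^{a+c+e}\big]_{a,c\in\{0,\dots,n\}^m},\qquad
{\cal H}(\gamma)=\diag\big({\cal H}_e:\ e\in\{1,2\}^m\big).
\]
The matrix ${\cal H}(\gamma)$ is symmetric of order $(2n+2)^m$, and its entries are polynomials in
$1/\gamma_1,\dots,1/\gamma_m$. Its signature is the number of positive eigenvalues minus the number
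of negative ones.

\stat{Theorem (Signature)} For every $m$, every stabilizable $(A,B)$ with $n\ge1$, and all
$\bar\nu_i\in(0,1)$, the signature of ${\cal H}(\gamma)$ is $2^m$ if (\ref{C}) holds and $0$ if it fails.

\pf In a graded monomial order, the polynomials $d_i^{\,n+1}-p_i(d)$ have the pairwise coprime leading
monomials $d_i^{\,n+1}$. By Buchberger's criterion \cite[Ch.~2]{CLO} they form a Gr\"obner basis,
whatever the data. The quotient of $\mathbb R[d]$ by the ideal they generate is therefore finite
dimensional. Its basis is the set of monomials above, and $M_i$ represents multiplication by $d_i$.

We use the multivariate Hermite theorem \cite{PRS}, \cite[Ch.~4]{BPR}, which states the following.
Let a real polynomial ideal, radical or not, have a finite dimensional quotient, and let $h$ be a real
polynomial. On the quotient, consider the quadratic form that sends $u$ to the trace of multiplication
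by $hu^2$. Its signature is the sum of ${\rm sign}\,h$ over the distinct real zeros of the ideal.

For $h=d^e$, the matrix of this form is ${\cal H}_e$. Summing over $e$, the signature of
${\cal H}(\gamma)$ equals
\[
\sum_{d}\ \prod_{i=1}^m\big({\rm sign}\,d_i+{\rm sign}\,d_i^2\big),
\]
where $d$ runs over the real solutions of (\ref{sys}). The product is $2^m$ if $d>0$ and $0$
otherwise. Lemma L3 now gives the result. \fin

\stat{Theorem (Frontier)} Let $(A,B)$ be stabilizable with $n\ge1$, and let $\Gamma$ be the closure of
$\{\theta(d):d>0\}$.\\
1) The closure of $\R$ is $\Gamma+[0,\infty)^m$, and its componentwise minimal points are exactly the
points of $\Gamma$.\\
2) If the plant is not decomposable, then $\theta(d)=\theta(d')$ with $d,d'>0$ only when $d$ and $d'$
are proportional, and the Jacobian of $\theta$ has rank $m-1$ at every $d>0$.\\
3) For $\gamma>0$, with $J$ running over the nonempty subsets of $\Im$,
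\[
\Big(\forall J:\ 1+\sum_{i\in J}\gamma_i>\mu_J\Big)\ \Longrightarrow\ \gamma\in\R\ \Longrightarrow\
\Big(\forall J:\ \prod_{i\in J}(1+\gamma_i)>\mu_J\Big).
\]
For every $m$, each of the two implications is an equivalence for some plant.

\pf 1) By P2 the set $\Gamma$ is compact, so P1 gives the description of the closure. It remains to
prove that no two distinct points of $\Gamma$ are comparable. This follows, by passing to limits, from
the estimate
\begin{equation}\label{unif}
\theta(d')\le\theta(d)+\varepsilon{\bf 1}\quad\Longrightarrow\quad
\theta(d)\le\theta(d')+m(1+\mu^2)^{m-1}\varepsilon{\bf 1},
\end{equation}
which we prove for all $d,d'>0$ and $\varepsilon\ge0$.

Put $\xi_i=\log(d_i'/d_i)$. After relabelling the channels and scaling $d'$, assume
$\xi_1\ge\dots\ge\xi_m=0$. Move from $d$ to $d'$ in $m-1$ phases, where phase $k$ multiplies the first
$k$ coordinates by $\exp(s)$ for $0\le s\le\xi_k-\xi_{k+1}$. By L2, during phase $k$ the components
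$\theta_1,\dots,\theta_k$ do not decrease and the others do not increase. The total gain $\delta_k^+$
of the former and the total loss $\delta_k^-$ of the latter satisfy $\delta_k^-\le\mu^2\delta_k^+$.

The sum $\theta_1+\dots+\theta_k$ loses at most $\delta_l^-$ in a phase $l<k$, gains $\delta_k^+$ in
phase $k$, and does not decrease afterwards. Its net change is at most $m\varepsilon$. Therefore
\[
\delta_k^+\le m\varepsilon+\mu^2\sum_{l<k}\delta_l^+,
\]
and induction gives $\delta_k^+\le m\varepsilon(1+\mu^2)^{k-1}$. No component loses more than
$\sum_k\delta_k^-\le m\varepsilon(1+\mu^2)^{m-1}$, which proves (\ref{unif}).

2) If $d'$ is not proportional to $d$, let $k$ be the first index with $\xi_k>\xi_{k+1}$. The earlier
phases are empty and $\delta_k^+>0$ by L2, so $\theta_1+\dots+\theta_k$ strictly increases. For the
Jacobian, work in the coordinates $\log d_i$. A nonconstant direction, once ordered, can be written
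$\xi=\xi_m{\bf 1}+\sum_l(\xi_l-\xi_{l+1}){\bf 1}_{\{1,\dots,l\}}$. With $k$ as before, L2 shows that
$\theta_1+\dots+\theta_k$ has a positive derivative along $\xi$. The kernel of the Jacobian is thus
spanned by ${\bf 1}$.

3) If $\gamma\notin\R$, then L1 and P3 give $J$ and $d$ with
$1+\sum_{i\in J}\gamma_i\le1+\sum_{i\in J}\theta_i^J(d)\le\mu_J$. If $\theta(d)<\gamma$, then P3 gives
$\prod_{i\in J}(1+\gamma_i)>\prod_{i\in J}(1+\theta_i^J(d))\ge\mu_J$. This second implication is the
capacity bound of \cite{Xiao}, \cite{Su} applied to a part of the plant.

For a scalar unstable plant with all $b_i\ne0$, we have $1+\sum\theta_i=\mu$ identically and $\mu_J=1$
for $J\ne\Im$. The first implication is then an equivalence by P1. Next let $A$ be twice the cyclic
shift of order $m$ and $B=I$. Every $G_i$ is diagonal and positive definite. Hence $H$ is diagonal,
$\prod(1+\theta_i)=\mu$, and $\V_J=\{0\}$ for $J\ne\Im$. The second implication is then an equivalence
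by L1. \fin

\medskip
For two channels the signature can be replaced by definiteness. The pencil below is a B\'ezoutian of
the curve $(f,g)$ in a partial fraction basis. Such pencils were used for planar stability regions by
Henrion and \v Sebek \cite{HS}. Here the sign property L4 b) makes the pencil describe $\R$ for every
two-input plant.

\stat{Theorem (Two channels)} Let $m=2$, let $(A,B)$ be stabilizable with $n\ge1$, and for
$\bar\nu_1,\bar\nu_2\in(0,1)$ put
\[
x=\frac1{1-\bar\nu_1}-\mu_1=1+\gamma_1-\mu_1,\qquad y=\frac1{1-\bar\nu_2}-\mu_2=1+\gamma_2-\mu_2 .
\]
Then (\ref{C}) holds if and only if
\begin{equation}\label{two}
x>0,\qquad y>0,\qquad\diag(\beta_jx+\alpha_jy)>Q,
\end{equation}
where the last condition is void if $r=0$. In particular, $\R$ is convex. For a common arrival
probability $\bar\nu$, condition (\ref{two}) becomes
\[
\bar\nu>1-\frac1{\max\{\mu_1,\mu_2,\lambda\}},
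\]
where $\lambda$, omitted if $r=0$, is the largest eigenvalue of
$\diag(\alpha_j+\beta_j)^{-1}\big[Q+\diag(\beta_j\mu_1+\alpha_j\mu_2)\big]$.

\pf By P1 and L4 a), condition (\ref{C}) means that $f(t)<x$ and $g(t)<y$ for some $t>0$. If $r=0$,
then $f=g=0$ and we are done. Let $r\ge1$. On $(0,\infty)$, $f$ is positive and decreasing while $g$ is
positive and increasing. We may therefore assume $x,y>0$. Then $\Delta=\diag(\beta_jx+\alpha_jy)>0$ by
L4 c). Consider
\[
yf(t)-xg(t)=\sum_j\frac{\Delta_{jj}\tau_j}{\tau_j+t}-\beta x .
\]
This function tends to $\alpha y>0$ at $0$ and to $-\beta x<0$ at $\infty$, so it has a zero $t_1>0$.
All its residues are positive, so it also has a zero between any two consecutive poles. This gives
distinct negative zeros $t_2,\dots,t_r$. Define $s_k$ by
\[
(f(t_k),g(t_k))=s_k(x,y),\qquad k=1,\dots,r,
\]
and note that $s_1>0$. By L4 d), $Qv(t_k)=s_k\Delta v(t_k)$. The vectors $v(t_k)$ are independent,
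because up to row scaling they form the Cauchy matrix $[1/(\tau_j+t_k)]$. Hence $s_1,\dots,s_r$ are all
the eigenvalues of $\Delta^{-1}Q$.

For $k\ge2$, L4 b) gives
\[
(\mu_1+s_kx)(\mu_2+s_ky)\le\mu\le(\mu_1+s_1x)(\mu_2+s_1y).
\]
The product $(\mu_1+sx)(\mu_2+sy)$ is strictly increasing for $s\ge0$, so $s_k\le s_1$. Consequently
$\Delta>Q$ exactly when $s_1<1$.

If $s_1<1$, then $t=t_1$ shows that (\ref{C}) holds. If $s_1\ge1$, then $f(t)\ge x$ for $0<t\le t_1$ and
$g(t)\ge y$ for $t\ge t_1$, so (\ref{C}) fails. Convexity follows because (\ref{two}) is affine in
$\gamma$. Setting $\bar\nu_1=\bar\nu_2$ in (\ref{two}) gives the last formula. \fin

\medskip
As an example, take $A=\left[\begin{smallmatrix}0&1\\2&0\end{smallmatrix}\right]$ and $B=I$. Then
$\mu_1=\mu_2=1$, $(\tau_1,\tau_2)=(1,4)$, $(\alpha_1,\alpha_2)=(3,0)$, $(\beta_1,\beta_2)=(0,3)$ and
$Q=\left[\begin{smallmatrix}-3&6\\6&-3\end{smallmatrix}\right]$. Test (\ref{two}) reduces to
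$(1-\bar\nu_1)(1-\bar\nu_2)<1/4$.

The final theorem shows that the restriction to two channels cannot be removed. Its second part uses a
classical obstruction from real algebraic geometry \cite{ABR}: a set cut out by simultaneous strict
polynomial inequalities cannot meet the Zariski closure of its own boundary.

\stat{Theorem (Three or more channels)} Let $m\ge3$.\\
1) There is a stabilizable plant with $m$ inputs for which $\R$ is not convex.\\
2) There is a stabilizable plant with $m$ inputs and $n=4$ with the following property. No symmetric
matrix $\Lambda(\bar\nu)$, of any order, with entries rational in $\bar\nu_1,\dots,\bar\nu_m$, makes
(\ref{C}) equivalent to $\Lambda(\bar\nu)>0$ for almost every $\bar\nu\in(0,1)^m$. The same holds with
$\Lambda(\bar\nu)\ge0$.

\pf It suffices to treat $m=3$. Indeed, appending decoupled stable states, each driven by one new
channel, replaces $\R$ by $\R\times(0,\infty)^{m-3}$. This preserves 1), and it preserves 2) by Fubini's
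theorem.

1) Take
\[
A=\begin{bmatrix}2&0\\0&-2\end{bmatrix},\quad B=\begin{bmatrix}1&1&0\\0&1&1\end{bmatrix},\quad
\mbox{so that}\quad G(d)=\begin{bmatrix}(d_1+d_2)/3&-d_2/5\\-d_2/5&(d_2+d_3)/3\end{bmatrix}.
\]
As $t\to\infty$, we have $\theta(t^2,t,1)\to(3,3,0)$ and $\theta(1,t,t^2)\to(0,3,3)$. Both limits lie in
the closure of $\R$. Their midpoint $(3/2,3,3/2)$ is strictly below
$\theta(1,1,1)=(150/91,\,30/7,\,150/91)$, which is a minimal point of that closure by the Frontier
theorem. So the closure is not convex, and neither is $\R$.

2) Take
\[
A=\begin{bmatrix}0&0&1&0\\0&0&0&1\\0&1&0&0\\2&0&0&0\end{bmatrix},\qquad
B=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\\0&0&-2\end{bmatrix}.
\]
Here $A^4=2I$, so $A=A_u$ and $\mu=4$. The vectors $b_3,Ab_3,A^2b_3,A^3b_3$ are $(0,0,1,-2)$,
$(1,-2,0,0)$, $(0,0,-2,2)$ and $(-2,2,0,0)$. They are independent, so $G_3>0$. Since $G_1,G_2\ne0$, the
plant is not decomposable.

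We evaluate $\theta$ outside the positive orthant, at $d^*=(2,5,-2)$. Substitution in (\ref{stein})
verifies that
\[
G(d^*)=\diag\left(\begin{bmatrix}-1&4\\4&-1\end{bmatrix},\begin{bmatrix}1&4\\4&4\end{bmatrix}\right),
\qquad\mbox{whence}\qquad\theta(d^*)=\Big(\frac2{15},\frac13,4\Big).
\]
On the other hand, $G_3>0$ and P2 b) give $\theta(\varepsilon,\varepsilon,1)\to(0,0,3)$ as
$\varepsilon\to0$. By P1, $\R$ is open and $\theta(d^*)\in\R$.

Suppose that $\Lambda$ exists. Take its principal minors, discard those that vanish identically,
substitute $\bar\nu_i=\gamma_i/(1+\gamma_i)$, and multiply each minor by the square of its denominator.
This produces nonzero polynomials $h_1,\dots,h_l$ such that $\R$ agrees, up to a null set, with
\[
{\cal S}=\{\gamma>0:\ h_1(\gamma)>0,\dots,h_l(\gamma)>0\}.
\]

The real polynomials $h$ for which the rational function $h\circ\theta$ is zero form a prime ideal. By
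the Frontier theorem the Jacobian of $\theta$ has generic rank two, so
$\mathbb R(\theta_1,\theta_2,\theta_3)$ has transcendence degree two. The ideal therefore has height one
and is generated by an irreducible polynomial $P$. Write $h_k=P^{e_k}u_k$, where $P$ does not divide
$u_k$. Let $u$ be the product of all the $u_k$ and of one nonzero partial derivative of $P$. Then $P$
does not divide $u$, so $u\circ\theta$ is a nonzero rational function.

We can thus choose $d^+>0$, and $d^-$ close to $d^*$, such that $u$ is nonzero at both points
$\gamma^\pm=\theta(d^\pm)>0$ and $\gamma^-\in\R$. At each of these points $P$ vanishes with nonzero
gradient, and every $u_k$ has constant sign nearby.

If all the $e_k$ were even, ${\cal S}$ would have either full or zero measure in a small ball around
$\gamma^+$. However, the points $\gamma>\gamma^+$ belong to $\R$ by P1, and the points $\gamma<\gamma^+$
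do not, by the Frontier theorem. Hence some $e_k$ is odd. That $h_k$ is negative on nonempty open sets
arbitrarily close to $\gamma^-$, and so on a nonempty open subset of $\R$. This contradicts the
agreement of $\R$ and ${\cal S}$ up to a null set. \fin

\begin{thebibliography}{99}
\bibitem{Proofs} E. Garone, B. Sinopoli, A. Goldsmith and A. Casavola, ``Proofs of `LQG control for
MIMO systems over multiple TCP-like erasure channels','' arXiv:0909.2172, 2009.
\bibitem{GaroneTAC} E. Garone, B. Sinopoli, A. Goldsmith and A. Casavola, ``LQG control for MIMO systems
over multiple erasure channels with perfect acknowledgment,'' {\em IEEE Trans. Automat. Control},
vol. 57, 2012.
\bibitem{Elia} N. Elia, ``Remote stabilization over fading channels,'' {\em Systems \& Control Letters},
vol. 54, 2005.
\bibitem{Xiao} N. Xiao, L. Xie and L. Qiu, ``Feedback stabilization of discrete-time networked systems
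over fading channels,'' {\em IEEE Trans. Automat. Control}, vol. 57, 2012.
\bibitem{Su} W. Su, J. Lu, Y. Wu, M. Fu and J. Chen, ``Mean-square stabilizability via output feedback
for non-minimum phase networked feedback systems,'' arXiv:1810.12818, 2018.
\bibitem{Qi} T. Qi, J. Chen, W. Su and M. Fu, ``Control under stochastic multiplicative uncertainties:
Part I, fundamental conditions of stabilizability,'' {\em IEEE Trans. Automat. Control}, vol. 62, 2017.
\bibitem{Li} J. Li, J. Lu and W. Su, ``Mean-square stability and stabilizability for LTI and stochastic
systems connected in feedback,'' arXiv:2402.04074, 2024.
\bibitem{Vargas} F. J. Vargas, J. Chen and E. I. Silva, ``On stabilizability of MIMO systems over
parallel noisy channels,'' {\em Proc. 53rd IEEE Conf. Decision and Control}, pp. 6074--6079, 2014.
\bibitem{LN} B. Lemmens and R. Nussbaum, {\em Nonlinear Perron--Frobenius Theory}. Cambridge University
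Press, 2012.
\bibitem{Rheinboldt} W. C. Rheinboldt, ``On M-functions and their application to nonlinear Gauss--Seidel
iterations and to network flows,'' {\em J. Math. Anal. Appl.}, vol. 32, 1970.
\bibitem{CLO} D. Cox, J. Little and D. O'Shea, {\em Ideals, Varieties, and Algorithms}, 3rd ed.
Springer, 2007.
\bibitem{PRS} P. Pedersen, M.-F. Roy and A. Szpirglas, ``Counting real zeros in the multivariate case,''
in {\em Computational Algebraic Geometry}, Birkh\"auser, 1993.
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, {\em Algorithms in Real Algebraic Geometry}, 2nd ed.
Springer, 2006.
\bibitem{HS} D. Henrion and M. \v Sebek, ``Plane geometry and convexity of polynomial stability
regions,'' {\em Proc. ISSAC}, 2008.
\bibitem{ABR} C. Andradas, L. Br\"ocker and J. M. Ruiz, {\em Constructible Sets in Real Geometry}.
Springer, 1996.
\end{thebibliography}

\end{document}
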